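# A Short Proof and a Correction for Nonconvex Meta-optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Dogariu, Lu and Hazan (2024) state that a control-based method approaches stationarity on nonconvex problems at a rate governed by the best optimizer in a benchmark class. Their argument passes through bandit convex optimization with memory. We prove their inequality from convexity and one application of online gradient descent. The assumptions, outer loop, benchmark class and leading constant are unchanged, and the learning term improves from $(NKS)^{-1/4}$ to $(NKS)^{-1/2}$. We do change the inner update rule. Some change is unavoidable, because we show that the inequality is false for the original bandit rule. For that rule we also give a short proof under the extra hypotheses that the original argument uses.

## 1. Introduction

A meta-optimizer solves a sequence of problems and tries to match the best method in a given class. Theorem 2 of (Chen et al., 2024) provides such a guarantee for smooth nonconvex objectives. Its proof, the only one we know of, reduces nonconvex optimization to convex optimization, then to online control, and then to bandit learning with memory. The last stage requires estimates on the drift, bias and delay of a gradient estimator.

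Memory enters because a controller usually cannot choose its next state. An optimizer can. It may therefore move directly to the point that its current policy would have reached had that policy been used throughout the epoch. This point is affine in the policy, so ordinary online gradient descent applies. Clipping the point to a ball keeps the run bounded and adds no regret. The resulting proof, given in full in Appendix B, needs no truncated losses, memory, exploration or delay.

We do not prove the theorem for the algorithm as printed, since that statement is false. The proof of Lemma 8 in (Chen et al., 2024) treats each loss with memory as independent of the recent exploration noise. However, the disturbances that define this loss are gradients at recent iterates, and they depend on that noise. Appendix C proves the original bound when this independence and bounded trajectories are assumed, and gives a counterexample under the stated assumptions.

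### 1.1. Related work

**Control for optimization** The dynamical system and the benchmark come from (Chen & Hazan, 2023), which obtains square-root regret for quadratics using learning with memory. The affine parametrization of policies is due to (Agarwal et al., 2019b). Treating the next state as the decision appears in (Goel & Wierman, 2019), and tracking counterfactual trajectories is the subject of (Xu, 2026). We claim no novelty for these ideas. Our clipping step is a case of the constraint reduction of (Cutkosky & Orabona, 2018) in which the gradient needs no correction.

**Bandit learning with memory** The original inner method is that of (Gradu et al., 2020), built on the estimator of (Flaxman et al., 2005). Our conditional analysis condenses the linearization argument of the former. Sun et al. (2023) explicitly assume independence from recent noise, and observe that learning can be impossible without it.

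**Nonconvex to convex reductions** The outer loop and its analysis follow (Agarwal et al., 2019a) and (Chen et al., 2024). Hu & Simchi-Levi (2026) also turn static regret into stationarity, with a fixed preconditioner as the comparator.

## 2. Preliminaries

**Meta-optimization** There are $N$ episodes, each made of $K$ epochs of $S$ steps. Episode $i$ has objective $f_i=\frac1n\sum_{j}f_{i,j}$ on $\mathbb R^d$. After each point is played, a mini-batch is drawn uniformly and independently of the past.

**Assumption 1.** *Every $f_{i,j}$ takes values in $[0,M]$ and has a $\beta$-Lipschitz gradient.*

**Reduction from nonconvex to convex optimization** Epoch $(i,k)$ has a center $x_{i,k}$ and the objective
$$f_{i,k}(x)=f_i(x)+\beta\|x-x_{i,k}\|^2,$$
with minimizer $x^*_{i,k}$. Replacing $f_i$ by its mini-batch average at step $s$ gives $f_{i,k,s}$. Both functions are convex and $3\beta$-smooth.

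**Notation** We number the steps $(i,k,s)$ consecutively by $t=1,\dots,\mathcal T$, where $\mathcal T=NKS$. We write $x_t=x_{i,k,s}$, $\ell_t=f_{i,k,s}$ and $c_t=x_{i,k}$. The symbol $O$ hides polynomial factors in the problem parameters, and $\tilde O$ also hides powers of $\log\mathcal T$.

## 3. Algorithm and guarantees

> **Algorithm 1** Outer loop (Chen et al., 2024)
>
> **Require:** starting points $x_{i,1}$, inner method $\mathcal A$.
>
> For $i=1,\dots,N$ and $k=1,\dots,K$:
> 1. Starting from $x_{i,k,1}=x_{i,k}$, run $\mathcal A$ on $f_{i,k,1},\dots,f_{i,k,S}$.
> 2. Set $x_{i,k+1}=\frac1S\sum_s x_{i,k,s}$.

The benchmark class $\Pi$ consists of policies that are linear in the last $L=\Theta(\log\mathcal T)$ disturbances, which within an epoch are past gradients. Appendix A defines the iterates $x_t^\pi$ of a policy $\pi$ and states Assumptions 2 and 3. Our Assumptions 1–3 are Assumptions 1, 2 and 4 of (Chen et al., 2024). Put
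$$\mathrm{Grad}=\mathbb E\Big[\frac1{NK}\sum_{i,k}\|\nabla f_i(x_{i,k})\|^2\Big],\qquad 
\mathrm{Gap}=\frac{6\beta}{\mathcal T}\min_{\pi\in\Pi}\mathbb E\Big[\sum_{t}\big(\ell_t(x_t^\pi)-f_{i,k}(x^*_{i,k})\big)\Big].$$
Their Theorem 2 asserts that, when $\mathcal A$ is the bandit method (Algorithm 3 below),
$$\mathrm{Grad}\le O(1/K)+\tilde O(\mathcal T^{-1/4})+\mathrm{Gap}.\tag{1}$$

**Theorem 1.** *Under Assumptions 1–3, for all $N,K,S$, Algorithm 1 with Algorithm 2 as $\mathcal A$ satisfies*
$$\mathrm{Grad}\le\frac{6\beta M}{K}+O\big(\sqrt{L/\mathcal T}\big)+\mathrm{Gap}.$$
*In particular, it satisfies (1).*

The change of rule has one cost: Algorithm 2 evaluates the matrices $H_t$ of the dynamical system, which the bandit method does not. The protocol permits this, since $\mathcal A$ receives the functions $\ell_t$.

The next two results concern the original method.

**Theorem 2.** *Under Assumptions 1–3 and the additional Assumption 4 of Appendix C, Algorithm 1 with Algorithm 3 as $\mathcal A$ satisfies (1).*

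**Theorem 3.** *For every sufficiently small $\beta>0$, there is a smooth deterministic objective on $\mathbb R^2$ with the following property. For all large $N=K=S$, Algorithm 1 with Algorithm 3 as $\mathcal A$ satisfies Assumptions 1–3 with fixed constants, but $\mathrm{Grad}\ge\mathrm{Gap}+\beta^3$. Hence (1) fails.*

## 4. Conclusion

Once the optimizer plays the counterfactual iterate of its current policy, the nonconvex meta-optimization guarantee follows directly from online gradient descent. The regret bound holds on every sample path, so it does not matter that the disturbances depend on the iterates. For the bandit rule this dependence breaks (1). We leave open whether that rule satisfies a version of (1) with a larger coefficient than $6\beta$.

## References

Agarwal, N., Bullins, B., Chen, X., Hazan, E., Singh, K., Zhang, C., and Zhang, Y. Efficient full-matrix adaptive regularization. *ICML*, 2019a.

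Agarwal, N., Bullins, B., Hazan, E., Kakade, S., and Singh, K. Online control with adversarial disturbances. *ICML*, 2019b.

Chen, X. and Hazan, E. Online control for meta-optimization. *NeurIPS*, 2023. Full version: arXiv:2301.07902.

Chen, X., Dogariu, E., Lu, Z., and Hazan, E. Meta-optimization for deep learning via nonstochastic control. *ICML Workshop on Theoretical Foundations of Foundation Models*, 2024.

Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

Flaxman, A., Kalai, A., and McMahan, H. B. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

Goel, G. and Wierman, A. An online algorithm for smoothed regression and LQR control. *AISTATS*, 2019.

Gradu, P., Hallman, J., and Hazan, E. Non-stochastic control with bandit feedback. *NeurIPS*, 2020.

Hu, H. and Simchi-Levi, D. Optimizing the preconditioner: a black-box online-to-nonconvex conversion with static regret minimization oracles. arXiv:2607.17607, 2026.

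Sun, Y. J., Newman, S., and Hazan, E. Optimal rates for bandit nonstochastic control. *NeurIPS*, 2023.

Xu, Y. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Algorithm details

**The dynamical system** The state is $z_t=(c_t,c_t,0)$ when $s=1$, and $z_t=(x_t,x_{t-1},\nabla\ell_{t-1}(x_{t-1}))$ otherwise. Let $x_t^-$ be its second block. Fix any rule that produces from $\ell_t,x_t,x_t^-$ a matrix $H_t$ with
$$H_t(x_t-x_t^-)=\nabla\ell_t(x_t)-\nabla\ell_t(x_t^-).$$
Examples are the mean-value matrix of (Chen et al., 2024) and the rank-one secant matrix, which needs only these two gradients. For system parameters $\delta,\eta$, the state evolves by
$$z_{t+1}=A_tz_t+Bu_t+w_t,\qquad 
A_t=\begin{bmatrix}(1-\delta)I&0&-\eta I\\ I&0&0\\ H_t&-H_t&0\end{bmatrix},\quad B=\mathrm{diag}(I,0,0).\tag{2}$$
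For $s<S$ the disturbance is $w_t=(0,0,\nabla\ell_t(x_t^-))$, and a suitable control $u_t$ produces any desired $x_{t+1}$. For $s=S$ the disturbance performs the reset, so $w_t=z_{t+1}-A_tz_t-Bu_t$. We set $w_t=0$ for $t\le0$.

**Assumption 2.** *For some $\kappa\ge1$ and $\gamma\in(0,1)$, we have $\|A_t\cdots A_{\tau}\|\le\kappa^2(1-\gamma)^{t-\tau+1}$ whenever $\tau\le t$.*

**Assumption 3.** *Every center satisfies $\|x_{i,k}\|\le R$.*

**The benchmark algorithm class** Let
$$\Pi=\{(\pi^1,\dots,\pi^L):\ \pi^l\in\mathbb R^{3d\times3d},\ \|\pi^l\|_{\rm op}\le\kappa^3(1-\gamma)^l\}.$$
Its Euclidean diameter is at most $D=2\kappa^3\sqrt{3d/\gamma}$.

A policy $\pi$ starts each epoch at $(c_t,c_t,0)$ and follows (2) with control $\sum_l\pi^lw_{t-l}$. As in (Chen & Hazan, 2023), it faces the $A_t$ and $w_t$ recorded along the learner's run. Its iterate $x_t^\pi$ is the first block $[\cdot]_1$ of its state. Unrolling (2) gives
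$$x_t^\pi=x_t^0+\Lambda_t\pi,\qquad \Lambda_t=\sum_{j=1}^{s-1}\Psi_{t,j},\qquad 
\Psi_{t,j}\pi=\Big[A_{t-1}\cdots A_{t-j+1}B\sum_{l=1}^L\pi^lw_{t-j-l}\Big]_1.\tag{3}$$
Both $x_t^0$ and $\Lambda_t$ are known before step $t$. If all disturbances have norm at most $W$, Assumption 2 gives
$$\|\Psi_{t,j}\|\le\kappa^2(1-\gamma)^{j-1}W\sqrt L,\qquad \|\Lambda_t\|\le\kappa^2W\sqrt L/\gamma.\tag{4}$$

**The inner method** Set
$$G=\sqrt{2\beta M},\quad r=\frac G{2\beta},\quad W=2(1+\kappa^2)(R+r+G),\quad \Gamma=\frac{2G\kappa^2W\sqrt L}{\gamma}.$$

> **Algorithm 2** Counterfactual meta-optimization
>
> **Require:** any $\pi_1\in\Pi$, step size $\alpha=D/(\Gamma\sqrt{\mathcal T})$.
>
> For $t=1,\dots,\mathcal T$:
> 1. Compute $y_t=x_t^0+\Lambda_t\pi_t$. Play its projection $x_t$ onto the ball of radius $r$ about $c_t$.
> 2. Receive $\ell_t$ and set $\pi_{t+1}=\mathrm{Proj}_\Pi\big(\pi_t-\alpha\Lambda_t^\top\nabla\ell_t(x_t)\big)$.

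When $s=1$ this plays $x_t=c_t$, as Algorithm 1 requires. When $s=S$ the reset overrides the control, and we take $u_t=0$.

## B. Proofs for Section 3

*Proof of Theorem 1.* Fix $\pi\in\Pi$ and let $\mathrm{Reg}(\pi)=\sum_t\big(\ell_t(x_t)-\ell_t(x_t^\pi)\big)$. A gradient step of size $1/\lambda$ shows that every $\lambda$-smooth function $F$ obeys
$$\|\nabla F(x)\|^2\le2\lambda\,(F(x)-\inf F).\tag{5}$$

**Boundedness.** By (5), $\|\nabla f_{i,j}\|\le G$ everywhere. Hence $\|\nabla\ell_t\|\le G+2\beta r=2G$ on the ball of radius $r$ about $c_t$, and $\|z_t\|\le2(R+r+G)$. Since $\|A_t\|\le\kappa^2$, both kinds of disturbance have norm at most $W$. By (4), $\|\Lambda_t^\top\nabla\ell_t(x_t)\|\le\Gamma$.

**Regret.** If $y_t\ne x_t$, then $y_t-x_t$ is a positive multiple of $x_t-c_t$, and
$$\langle\nabla\ell_t(x_t),x_t-c_t\rangle\ge-Gr+2\beta r^2=0.$$
Thus $\langle\nabla\ell_t(x_t),y_t-x_t\rangle\ge0$ in all cases. By convexity and (3),
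$$\ell_t(x_t)-\ell_t(x_t^\pi)\le\langle\nabla\ell_t(x_t),y_t-x_t^\pi\rangle=\langle\Lambda_t^\top\nabla\ell_t(x_t),\pi_t-\pi\rangle.$$
Lemma 4 below gives $\mathrm{Reg}(\pi)\le D\Gamma\sqrt{\mathcal T}$ on every sample path.

**Stationarity.** The functions $f_i$ and $f_{i,k}$ have the same value and gradient at $x_{i,k}$. So (5) and Jensen's inequality give, respectively,
$$\frac{\|\nabla f_i(x_{i,k})\|^2}{6\beta}\le f_i(x_{i,k})-f_{i,k}(x^*_{i,k}),\qquad 
f_i(x_{i,k+1})\le f_{i,k}(x_{i,k+1})\le\frac1S\sum_sf_{i,k}(x_{i,k,s}).$$
Add these and sum over $i$ and $k$. The values of $f_i$ telescope to at most $M$ per episode. Each batch is fresh, so $\mathbb E f_{i,k}(x_t)=\mathbb E\,\ell_t(x_t)$. Taking $\pi$ to be the minimizer in $\mathrm{Gap}$, we obtain
$$\mathrm{Grad}\le\frac{6\beta M}K+\frac{6\beta}{\mathcal T}\,\mathbb E\,\mathrm{Reg}(\pi)+\mathrm{Gap}.\tag{6}$$
This inequality holds for any inner method. Substituting the regret bound proves the theorem. $\square$

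**Lemma 4** (Zinkevich, 2003)**.** *Let $\mathcal C$ be closed and convex with diameter at most $D$. Let $\pi_{t+1}=\mathrm{Proj}_{\mathcal C}(\pi_t-\alpha_ta_t)$, where $\pi_1\in\mathcal C$, the $a_t$ are arbitrary, and $\alpha_t>0$ is nonincreasing. Then for all $\pi\in\mathcal C$,*
$$\sum_{t=t_0}^{t_1}\langle a_t,\pi_t-\pi\rangle\le\frac{D^2}{2\alpha_{t_1}}+\frac12\sum_{t=t_0}^{t_1}\alpha_t\|a_t\|^2.$$

*Proof.* Projection does not increase the distance to $\pi$, so
$$2\langle a_t,\pi_t-\pi\rangle\le\frac{\|\pi_t-\pi\|^2-\|\pi_{t+1}-\pi\|^2}{\alpha_t}+\alpha_t\|a_t\|^2.$$
Sum over $t$. $\square$

**The reset convention** We restart the benchmark in each epoch, following the discussion after Theorem 2 in (Chen et al., 2024). One could instead let it follow (2) through the resets. Then (3) and (4) hold with the sum over all $j<t$. Let Algorithm 2 play $c_t$ and skip its update when $s=1$. Each such step adds at most $\ell_t(c_t)\le M$ to the regret, so Theorem 1 gains a term $6\beta M/S$. This is $O(1/K)$ for their choice $K\asymp S$. Theorems 2 and 3 hold under either convention.

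## C. Bandit meta-optimization

Let $p=9d^2L$ and $\rho=\tilde\Theta(\mathcal T^{-1/4})$. Let $\alpha_t=\tilde\Theta(t^{-3/4})$ be nonincreasing, and take $L=\Theta(\log\mathcal T)$ with $(1-\gamma)^L\le1/\mathcal T$.

> **Algorithm 3** Bandit meta-optimization (Algorithm 4 of Chen et al., 2024)
>
> **Require:** any $\pi_1\in(1-\rho)\Pi$.
>
> For $t=1,\dots,\mathcal T$:
> 1. Draw $\epsilon_t$ uniformly from the unit sphere of $\mathbb R^p$. With $\tilde\pi_t=\pi_t+\rho\epsilon_t$, apply $u_t=\sum_l\tilde\pi_t^lw_{t-l}$.
> 2. Set $g_t=\frac p\rho\,\ell_t(x_t)\sum_{j=1}^L\epsilon_{t-j}$, with $g_t=0$ for $t\le L$.
> 3. Set $\pi_{t+1}=\mathrm{Proj}_{(1-\rho)\Pi}(\pi_t-\alpha_tg_{t-L})$.

We read the lags and step sizes of the original listing on the global clock $t$. That listing also discards the estimators within $L$ steps of an epoch boundary, so it learns nothing when $S<L$. Discarding them adds $\tilde O(1/S)$ to Theorem 2 and does not affect the proof of Theorem 3.

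If the iterates are bounded, then $\|g_t\|=\tilde O(1/\rho)$ and $\|\pi_{t+1}-\pi_t\|=\tilde O(\alpha_t/\rho)$. Lemma 4 bounds the sum of $\langle g_t,\pi_{t+L}-\pi'\rangle$, and replacing $\pi_{t+L}$ by $\pi_t$ costs $\tilde O(\alpha_t/\rho^2)$ per step. So for every interval $I\subseteq[1,\mathcal T-L]$ and every $\pi'\in(1-\rho)\Pi$,
$$\sum_{t\in I}\langle g_t,\pi_t-\pi'\rangle\le\tilde O(\mathcal T^{3/4}).\tag{7}$$

### C.1. The guarantee under independence

Let $\mathcal F_t$ be generated by all the batches and by the $\epsilon_\tau$ with $\tau<t-L$. Because of the delay, it determines $\pi_1,\dots,\pi_t$.

**Assumption 4.** *(a) All $x_t$ and $w_t$ have norm $O(1)$. (b) $\mathcal F_t$ determines $\ell_t$, $x_t^0$ and the maps $\Psi_{t,j}$.*

Part (a) supplies the bounded Lipschitz losses required by Corollary 6 of (Chen et al., 2024). Part (b) is the independence used in their Lemma 8. It is natural for exogenous dynamics and disturbances, but it generally fails for (2), because $w_t$ depends on $\epsilon_{t-2}$.

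*Proof of Theorem 2.* Fix $\pi\in\Pi$ and $2L<t\le\mathcal T-L$. Put $\pi'=(1-\rho)\pi$ and $\Delta_t=\rho+\alpha_t/\rho$, and set $\Psi_{t,j}=0$ for indices absent from (3). Then
$$x_t=x_t^0+\sum_j\Psi_{t,j}\tilde\pi_{t-j}=y_t+\rho\sum_{j\le L}\Psi_{t,j}\epsilon_{t-j},$$
where this equation defines an $\mathcal F_t$-measurable point $y_t$. By (4) and the bound on the movement of $\pi_t$, we have $y_t=x_t^{\pi_t}+\tilde O(\Delta_t)$. By smoothness,
$$\ell_t(x_t)=\ell_t(y_t)+\rho\sum_{j\le L}\langle\Psi_{t,j}^\top\nabla\ell_t(y_t),\epsilon_{t-j}\rangle+\tilde O(\rho^2).$$
The $\epsilon_{t-j}$ are independent and centered, with covariance $I/p$. Therefore $\mathbb E[g_t\mid\mathcal F_t]=\Lambda_t^\top\nabla\ell_t(y_t)+\tilde O(\rho)$. Convexity at $y_t$ now gives
$$\ell_t(x_t)-\ell_t(x_t^\pi)\le\langle\nabla\ell_t(y_t),y_t-x_t^\pi\rangle+\tilde O(\rho)=\langle\mathbb E[g_t\mid\mathcal F_t],\pi_t-\pi'\rangle+\tilde O(\Delta_t).$$
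Take expectations, sum over $t$, and apply (7). The $3L$ omitted steps cost $\tilde O(1)$, and $\sum_t\Delta_t=\tilde O(\mathcal T^{3/4})$. Hence $\mathbb E\,\mathrm{Reg}(\pi)\le\tilde O(\mathcal T^{3/4})$, and (6) gives (1). $\square$

### C.2. Failure without independence

Theorems 1 and 2 do not rely on this subsection. The estimator sees how a change of policy alters later gradients, whereas the benchmark keeps the recorded gradients. We use this difference to hold the learner near a point that the benchmark improves on.

*Proof of Theorem 3.* Take $d=2$, $n=1$, $\delta=1$, $\eta=0$, $\kappa=2$, $\gamma=\frac12$, $x_{i,1}=0$ and $N=K=S=m$. We fix a small $\beta$, then a small $h>0$ depending on $\beta$, and then let $m\to\infty$.

Let $\nu=(\cos\beta,\sin\beta)$ and $x^\circ=-8\nu$. Let $\varphi$ be smooth, with $\varphi=0$ on $(-\infty,0]$, $0\le\varphi''\le1$, and $\varphi''=1$ on $[h,\infty)$. Writing $\xi=x-x^\circ$, define
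$$f_0(x)=\xi_1+\tfrac\beta2\|\xi\|^2-\tfrac\beta4\varphi(\xi_1+\xi_2)+\text{const},$$
with the constant chosen so that $\min f_0=0$. Its Hessian lies between $\frac\beta2I$ and $\beta I$. In particular, $f_0\le\|\nabla f_0\|^2/\beta\le9/\beta$ on the ball $\|x\|\le1/\beta$.

Choose a smooth nondecreasing $\chi$ that is the identity on $[0,9/\beta]$, is eventually constant, and satisfies $-\frac1{2y}\le\chi''(y)\le0$. This is possible because $\int^\infty dy/y$ diverges. Every episode uses $f=\chi\circ f_0$. By (5),
$$-\beta I\preceq\nabla^2f=\chi'\nabla^2f_0+\chi''\nabla f_0\nabla f_0^\top\preceq\beta I.$$
So Assumption 1 holds, with $M$ depending only on $\beta$, and $f=f_0$ on $\|x\|\le1/\beta$.

Either rule for $H_t$ named in Appendix A gives $\|H_t\|=O(\beta)$. Products of one, two and three consecutive $A_t$ then have norm at most $2$, $1$ and $0$. This verifies Assumption 2.

**Step 1: the run is bounded.** We show by induction that $\|c_t\|\le20$ and $\|x_t\|\le720$. While these bounds hold, all gradients in the disturbances have norm at most $2$. Also $\sum_l\|\tilde\pi_t^l\|_{\rm op}\le9$, and $x_{t+1}=[u_t]_1$ for $s<S$.

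For $s>L$ the control involves no reset disturbance, so $\|u_t\|\le18$. A reset disturbance therefore has norm at most $38+38+4=80$. The first $L+1$ iterates of an epoch thus have norm at most $720$, and the others at most $18$. Their average has norm at most $20$ for large $m$. This closes the induction and verifies Assumption 3.

**Step 2: the iterates follow a fixed point.** Write $\approx$ for equality up to $m^{-\Omega(1)}$, uniformly over steps and sample paths. Call $t$ *typical* if $t\ge\mathcal T/L$, $k>L$ and $L^3<s\le S-L$. All but $o(\mathcal T)$ steps are typical.

Let $P_t^l$ be the $(1,3)$ block of $\pi_t^l$, and let $P_t=\sum_lP_t^l$, so that $\|P_t\|\le8$. For $\|P\|\le8$, the map $x\mapsto P\nabla f(x)$ is a contraction of the ball $\|x\|\le16$. Denote its fixed point by $x(P)$.

Fix a typical $t$ and let $\bar x=x(P_t)$. During the preceding $(L+1)m$ steps, the policy moves by $\tilde O(m\mathcal T^{-3/4}/\rho)=\tilde O(m^{-1/2})$. At each such step $\tau$ beyond the first $L+1$ of its epoch,
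$$\|x_{\tau+1}-\bar x\|\le24\beta\max_{1\le l\le L}\|x_{\tau-l-1}-\bar x\|+16\beta\|c_\tau-\bar x\|+m^{-\Omega(1)}.$$
Iterating this $L$ times gives $\|x_\tau-\bar x\|\le\frac12\|c_\tau-\bar x\|+m^{-\Omega(1)}$ after the first $2L^2$ steps of an epoch. By averaging, the next center obeys the same bound. After $L$ epochs we obtain
$$c_t\approx\bar x,\qquad x_\tau\approx\bar x\quad\text{for }t-3L\le\tau\le t.\tag{8}$$
Steps 1 and 2 use only that $\|\epsilon_\tau\|\le1$.

**Step 3: what the estimator measures.** Let $P^\circ=x^\circ e_1^\top$. For $\|P\|\le8$ and $x=x(P)$, define
$$v=\nabla f(x),\quad H=\nabla^2f(x)+2\beta I,\quad q=(P-P^\circ)v,\quad Q(P)=v^\top(I-PH)^{-1}q.$$
Let $\pi^\circ\in(1-\rho)\Pi$ have $(1,3)$ blocks $(1-\rho)2^{-l}P^\circ$, with all other blocks zero.

Condition on $\mathcal F_t$ at a typical $t$. This fixes $c_t$ and $\pi_1,\dots,\pi_t$. For smooth $F$, the divergence theorem gives
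$$\tfrac p\rho\,\mathbb E[F(\rho\epsilon)\epsilon]=\mathbb E\,\nabla F(\rho\epsilon'),$$
where $\epsilon'$ is uniform in the unit ball (Flaxman et al., 2005). Apply this to each $\epsilon_{t-j}$. It shows that $\mathbb E[\langle g_t,\pi_t-\pi^\circ\rangle\mid\mathcal F_t]$ is the sum over $j\le L$ of the expected derivative of $\ell_t(x_t)$ as $\tilde\pi_{t-j}$ moves in the direction $\pi_t-\pi^\circ$.

Each derivative is found by differentiating $x_{\tau+1}=[u_\tau]_1$, disturbances included. By (8), the coefficients of the resulting linear recursion are $\approx$ their values at $\bar x$. With those values, the sum over $j$ is $\langle v,\dot x_t\rangle$, where $v,H,q$ are evaluated at $P_t$ and
$$\dot x_\tau=0\ \ (\tau\le t-L),\qquad \dot x_{\tau+1}=q+\sum_lP_t^lH\dot x_{\tau-l-1}\ \ (\tau\ge t-L).$$
Now $\sum_l\|P_t^lH\|(3/2)^{l+2}\le162\beta<1$. So errors in the coefficients are amplified by at most a constant, and by induction $\dot x_t$ is within $O((2/3)^L)$ of $(I-P_tH)^{-1}q$. Hence
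$$\mathbb E\langle g_t,\pi_t-\pi^\circ\rangle\approx\mathbb E\,Q(P_t).$$
Apply (7) on $[\mathcal T/L,\mathcal T-L]$. This interval contains $\tilde O(m^2)$ atypical steps, each contributing $\tilde O(m^{3/4})$. Therefore
$$\frac1{\mathcal T}\sum_{t\text{ typical}}\mathbb E\,Q(P_t)\le o(1).\tag{9}$$

**Step 4: $Q$ is positive away from $x^\circ$.** In this step all implied constants are absolute. We claim that
$$Q(P)\ge\tfrac\beta2\|q\|-h\qquad\text{and}\qquad\|x(P)-x^\circ\|\le2\|q\|.\tag{10}$$
We have $v=e_1+O(\beta\|\xi\|)$ and $q=x-v_1x^\circ=\xi+O(\beta\|\xi\|)$, which gives the second claim.

Since $x=q-8v_1\nu$ and $\|x\|\le8\|v\|$, squaring gives
$$\langle\nu,q\rangle\ge\frac{\|q\|^2-64v_2^2}{16v_1}\ge\frac{\|q\|^2}{20}.$$
Also $Q=\langle\nu,q\rangle+O(\beta\|q\|)$. This proves the first claim if $\langle\nu,q\rangle\ge\sqrt\beta\|q\|$ or if $\|q\|<2h$.

In the remaining case, $2h\le\|q\|\le20\sqrt\beta$ and $q_1=O(\sqrt\beta\|q\|)$. Using $Pv=x$,
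$$\|P^\top v+8v\|^2\le128\|v\|^2+16\langle v,x\rangle=O(\|q\|+\beta^2),$$
so $P^\top v=-8e_1+O(\beta^{1/4})$. Expand $(I-PH)^{-1}=I+PH+O(\beta^2)$, and use $H_{12}=-\frac\beta4\varphi''(\xi_1+\xi_2)$ and $q_1=\langle\nu,q\rangle-\beta q_2+O(\beta^2\|q\|)$. This gives
$$\begin{aligned}Q&=q_1-8H_{12}q_2+O(\beta^{5/4}\|q\|)\\&=\langle\nu,q\rangle+\beta\big(2\varphi''(\xi_1+\xi_2)-1\big)q_2+O(\beta^{5/4}\|q\|).\end{aligned}$$
Here $\xi_1+\xi_2=q_2+O(\sqrt\beta\|q\|)$ and $|q_2|=(1-O(\beta))\|q\|$. Thus $\xi_1+\xi_2$ is at least $h$ when $q_2>0$, and is negative when $q_2<0$. In both cases the middle term equals $\beta|q_2|$, which proves (10).

**Step 5: the benchmark does better.** By (9) and (10), the average of $\mathbb E\|x(P_t)-x^\circ\|$ over typical $t$ is at most $4h/\beta+o(1)$.

Let $\pi^*\in\Pi$ have $(1,3)$ blocks $-8\cdot2^{-l}e_1e_1^\top$, with all other blocks zero. Its iterates are bounded, and (8) gives $x_t^{\pi^*}\approx-8e_1e_1^\top\nabla f(x(P_t))$ at typical steps. On the bounded region involved, the summands of $\mathrm{Grad}$ and $\mathrm{Gap}$ are Lipschitz in $c_t$ and $x_t^{\pi^*}$, with constants depending only on $\beta$. We may therefore replace $c_t$ by $x^\circ$ and $x_t^{\pi^*}$ by $-8e_1$, at a cost of $O_\beta(h)+o(1)$.

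Let $F(x)=f(x)+\beta\|x-x^\circ\|^2$. On $\|x\|\le1/\beta$,
$$F(x)-F(x^\circ)\le\xi_1+\tfrac{3\beta}2\|\xi\|^2,$$
with equality when $\xi_1+\xi_2\le0$. The convex function $F$ is thus minimized at $\xi=-e_1/(3\beta)$, and
$$F(x^\circ)-\min F=\frac1{6\beta},\qquad F(-8e_1)-F(x^\circ)\le-(8-192\beta)(1-\cos\beta).$$
Since $\|\nabla f(x^\circ)\|=1$, for small $\beta$ we get
$$\mathrm{Grad}\ge1-O_\beta(h)-o(1),\qquad \mathrm{Gap}\le1-20\beta^3+O_\beta(h)+o(1).$$
Taking $h$ small and then $m$ large gives $\mathrm{Grad}\ge\mathrm{Gap}+\beta^3$. The other two terms on the right of (1) tend to zero, so (1) fails. $\square$
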